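# One Inhibitory Neuron Can Stabilize $(n!)^{1-o(1)}$ Firing Patterns of $n$ Noise-Free Spiking Neurons in Temporal Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass and Natschläger showed through simulations that excitatory spiking neurons with one global inhibitory neuron can have several stable firing patterns. We ask how many they can have. We use the noise-free version of their formal model, in which postsynaptic potentials are linear and every neuron fires once per wave. Thresholds, delays and self-synapses may be chosen freely, with a bounded number of synapses per pair of neurons. Patterns in which a neuron fires exactly at the onset of one of its inputs are not counted.

The maximum for $n$ excitatory neurons is $(n!)^{1+o(1)}$. It is attained with an inhibitory neuron that treats all other neurons alike, and no network of the same size has a larger exponent. If instead each neuron receives its one inhibitory input from an external clock, the maximum is $2^n$.

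We also treat the "linear range", in which only inputs from or to auxiliary neurons may arrive after their target has fired. Suppose that $m\le N/\log N$ of $N$ neurons are auxiliary, and that only $k\ge1$ auxiliary neurons may be inhibitory. Then the maximum is $(k+\sqrt m)^N$, up to a factor $2^{O(N)}$.

## 1 Introduction

A wave in which $n$ neurons fire once each can occur in $n!$ different orders. This is a standard argument in favor of temporal coding [Thorpe and Gautrais, 1998]. But a firing pattern can serve as a memory only if the network restores it after a small perturbation. One would therefore like to know how many patterns can be *stable* in one network.

[Maass and Natschläger, 1997] emulated Hopfield nets by waves of spikes, using a mechanism from [Maass, 1997]. In this way they obtained synfire chains [Abeles, 1991] with many stable firing patterns. Their formal construction has an external clock and weights of both signs, and it keeps all interactions between the coding neurons in a linear range. In their simulations the clock is replaced by a "neuron 0" that listens equally to all other neurons. In their last network this neuron also supplies all the inhibition, equally to everybody, and the patterns are stored in excitatory synapses.

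These changes look like matters of implementation. We show that they decide how many stable patterns are possible. The table gives the maximal number for $n$ neurons in the model of section 2 (linear postsynaptic potentials, no noise, one spike per neuron and wave, boundedly many synapses per pair).

| Inhibition | Maximal number of stable firing patterns |
|---|---|
| none, and no clock | $1$ |
| one synapse per neuron from a clock (excitatory clocks allowed) | $2^n$ |
| one neuron; linear range with about $n/\log n$ auxiliary neurons | $(n!)^{1/2+o(1)}$ |
| one neuron | $(n!)^{1+o(1)}$ |
| unrestricted | $(n!)^{1+o(1)}$ |

The first two rows follow easily from monotonicity, and the upper bound in the last row from counting cells of a hyperplane arrangement. The third and fourth rows are the main results. Both are attained with a neuron 0 of the kind just described.

Earlier work on storing spike patterns is mostly concerned with *prescribed* patterns [Gerstner et al., 1993, Frady and Sommer, 2019, Aguettaz and Loeliger, 2024]. We count attractors and do not prescribe them. Factorially many attractors are known in arrays of identical oscillators, as permuted copies of one splay state [Wiesenfeld and Hadley, 1989]. Such states also occur for integrate-and-fire neurons [Zillmer et al., 2007], but their spikes are spread over the whole cycle and do not form waves that a synfire chain could pass on. For rate models, many equilibria have been obtained by giving the activation function many corners [Zeng et al., 2010].

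The closest counting results for our neuron model are those of [Singh et al., 2026] and [Dold et al., 2026]. They bound the number of causal regions (regions with a fixed set of effective synapses) of feedforward networks. Many regions do not imply many attractors: a purely excitatory network can have exponentially many regions, but it has at most one stable pattern.

Three of our tools are borrowed. Raising all weights by a common amount and cancelling the excess through interneurons is a known device [Parisien et al., 2008]. Mapping many input regions onto the same output is the folding idea of [Montúfar et al., 2014], which [Singh et al., 2026] adapted to spiking neurons. The proof in section 3 iterates the argument of [Seidel, 1995] for the asymptotic upper bound theorem for polytopes.

Section 2 presents the model and the factorial lower bound. Section 3 treats the linear range. Conclusions and limitations follow in section 4.

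## 2 Theoretical Result

A network has neurons $0,\dots,N-1$ with thresholds $\theta_i>0$. A synapse $\sigma:j\to i$ has an efficacy $\alpha_\sigma$ and a delay $d_\sigma>0$. The efficacy is positive if $j$ is excitatory and negative if $j$ is inhibitory. For each ordered pair there are at most $l$ synapses, with distinct delays. We allow $j=i$. In a synfire chain with identical layers this is just a synapse between corresponding neurons of successive layers. Constants in $O(\cdot)$ may depend on $l$, and logarithms are to base 2.

A wave of firing times $t\in\mathbb R^N$ triggers the next wave $F(t)$, where

$$F_i(t)=\min\Big\{s:\sum_{\sigma:j\to i}\alpha_\sigma\,(s-t_j-d_\sigma)_+=\theta_i\Big\}\tag{2.1}$$

and $x_+=\max(x,0)$. Thus every postsynaptic potential (PSP) that has begun is in its initial linear segment. If all of them have begun, (2.1) is the weighted-sum formula of [Maass and Natschläger, 1997]. Rescaling thresholds and delays compresses a wave into any given linear segment, and adding a constant to all delays separates successive waves.

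A *firing pattern* is a wave with $F(t)=t+T\mathbf 1$ for some period $T$. Waves that differ by a multiple of $\mathbf 1=(1,\dots,1)$ are identified. The *age* of $\sigma:j\to i$ is
$$b_\sigma=t_i+T-t_j-d_\sigma ,$$
and $\sigma$ is *active* if $b_\sigma>0$. If no age is zero, every neuron reaches its threshold with positive slope, and $F$ is affine near $t$ with a linear part $J$ that satisfies $J\mathbf 1=\mathbf 1$. We call the pattern *stable* if no age is zero and $J$ has spectral radius less than 1 on $\mathbb R^N/\mathbb R\mathbf 1$. The second condition says that the pattern attracts all nearby waves, up to a time shift.

A network has *global inhibition* if

- neurons $1,\dots,n$ are excitatory, neuron 0 is inhibitory, and $l=1$;
- neuron 0 receives synapses of equal efficacy and delay from $1,\dots,n$;
- neuron 0 sends synapses of equal efficacy and delay to $1,\dots,n$.

**Theorem 2.1** *(a) Let $G\ge3$, $h\ge2$ and $n\ge Gh$. There is a network of $n+1$ neurons with global inhibition that has $(h!)^{G-2}$ stable firing patterns with pairwise different firing orders.*

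*(b) No network of $N$ neurons has more than $(elN)^N$ stable firing patterns.*

With $G=\lceil\log n\rceil$ and $h=\lfloor n/G\rfloor$ we see that the logarithm of the maximal number lies between
$$n\log n-n\log\log n-O(n)\qquad\text{and}\qquad n\log n+O(n),$$
both for global and for unrestricted inhibition. For the 61 neurons used by Maass and Natschläger, part (a) gives $(10!)^4>10^{26}$ patterns.

We first reduce part (a) to a differential equation, as one does for weakly coupled oscillators. We write $\bar x$ for the mean of the components of $x$. A linear map is *Hurwitz* if all its eigenvalues have negative real part.

**Lemma 2.2** *Let $a_{ij}\ge0$ and $c_{ij},\omega_i\in\mathbb R$, and define $f:\mathbb R^n\to\mathbb R^n$ by*
$$f_i(x)=\omega_i+\sum_{j\ne i}\big[(x_i-x_j)-a_{ij}\,(x_i+c_{ij}-x_j)_+\big].\tag{2.2}$$
*Let $X$ be a finite set of zeros of $f$. Assume for each $x\in X$ that $x_i+c_{ij}\ne x_j$ whenever $a_{ij}>0$, that $Df(x)$ is Hurwitz on $\mathbb R^n/\mathbb R\mathbf 1$, and that $|x_i-\bar x|<R$ for all $i$.*

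*Then some network with global inhibition has all waves $(\bar x,x_1,\dots,x_n)$, $x\in X$, as stable firing patterns with a common period $T$. For distinct $i,j\ge1$ with $a_{ij}>0$ it has a synapse $j\to i$ with delay $T-c_{ij}$. All its other synapses have delay $T-R$ and are active in these patterns.*

**Proof:** Choose $T$ so large that all delays are positive, and let $\varepsilon>0$ be small.

Neuron 0 receives efficacy $1/n$ from every other neuron and has threshold $R$. Near each of the given waves it fires at time $T+\frac1n\sum_{j\ge1}t_j$, with all its synapses active.

Neuron $i\ge1$ receives efficacy $1$ from itself, $\varepsilon a_{ij}$ from $j$, and $-\varepsilon n$ from neuron 0. Its threshold is $\theta_i=R+\varepsilon(\omega_i-nR)$. Its potential at time $T+y$ is
$$(y+R-t_i)_++\varepsilon\Big[\sum_{j\ne i}a_{ij}(y+c_{ij}-t_j)_+-n\,(y+R-t_0)_+\Big].$$
For $t=(\bar x,x)$ and $y=x_i$ this equals $\theta_i-\varepsilon f_i(x)=\theta_i$. The potential is $O(\varepsilon)$ for $y\le x_i-R$ and increases strictly afterwards, so this is the first crossing. Hence $(\bar x,x)$ is a firing pattern, and no age is zero.

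Now perturb $t_0$ by $\xi_0$ and $x$ by $\xi$, and put $\zeta=\bar\xi-\xi_0$. The perturbation of the next wave satisfies
$$\xi_0'=\bar\xi,\qquad (1+\varepsilon\kappa_i)(\xi_i'-\xi_i)=\varepsilon\big[(Df(x)\,\xi)_i+n\zeta\big],$$
where $\kappa_i+n$ is the sum of the $a_{ij}$ over the active synapses. The class $[\xi]\in\mathbb R^n/\mathbb R\mathbf 1$ and the number $\zeta$ are coordinates for perturbations modulo time shifts.

Since $Df(x)$ is Hurwitz, there is a norm on $\mathbb R^n/\mathbb R\mathbf 1$ with $\|I+\varepsilon Df(x)\|\le1-\gamma\varepsilon$ for some $\gamma>0$ and all small $\varepsilon$. Let $\nu=\max(\|[\xi]\|,|\zeta|)$. The term $\varepsilon n\zeta$ is the same for all $i$ and does not affect $[\xi']$. Therefore
$$\|[\xi']\|\le(1-\gamma\varepsilon+O(\varepsilon^2))\,\nu,\qquad |\zeta'|=|\bar\xi'-\bar\xi|=O(\varepsilon)\,\nu .$$
This is a contraction for small $\varepsilon$. As $X$ is finite, one $\varepsilon$ works for all $x\in X$. ∎

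**Proof of Theorem 2.1:** (a) Up to constants, which we absorb into $\omega_i$, a summand of (2.2) can be made equal to either of the following:

- $w\,(x_j-x_i)$ for any $w\ge-1$, on the set where $|x_i-x_j|<1$. Take $a_{ij}=1+w$ and $c_{ij}=1$.
- $-|x_i+c-x_j|$ for any $c$. Take $a_{ij}=2$ and $c_{ij}=c$.

Our zeros will lie in $[0,\frac12)^n$, so the first form is valid near them. All pairs that are not mentioned get $w=0$.

Assume first that $n=Gh$. We divide the neurons into $G$ groups with firing times $x^1,\dots,x^G\in\mathbb R^h$. Each group will sort the firing times of the preceding group and subtract a fixed ramp. The last group feeds the remaining error back to the first.

Let $\delta_g=(4h)^{-g}$ and $\rho=(1,2,\dots,h)$. Let $M$ be the $h\times h$ matrix with $M_{ji}=1$ for $i\le j$ and $M_{ji}=-1$ for $i>j$. For $1\le g<G$ we set
$$f^{g+1}_j=\delta_g\sum_i\big|j+\tfrac12-i\big|-\sum_i\big|x^{g+1}_j+(j+\tfrac12)\delta_g-x^g_i\big|-\sum_iM_{ji}\,(x^{g+1}_i-x^{g+1}_j).\tag{2.3}$$
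For the first group we set
$$f^1=-\eta\,\Pi x^G,\tag{2.4}$$
where $0<\eta\le1$ and $\Pi y=y-\bar y\,\mathbf 1$. This arises from the weights $w=\eta(1/h-I_{ji})\ge-1$ from neuron $i$ of group $G$ to neuron $j$ of group 1, which sum to zero over $i$.

Take any permutation matrices $P_1,\dots,P_{G-1}$ with
$$P_{G-1}\cdots P_1=I.\tag{2.5}$$
There are $(h!)^{G-2}$ such tuples. Define a point by
$$x^G=0,\qquad P_g\,x^g=\delta_g\,\rho+x^{g+1}\quad(g=G-1,\dots,1).\tag{2.6}$$
Then $0\le x^g_i\le h(\delta_g+\delta_{g+1}+\cdots)<2h\delta_g$. In particular $0\le x_i^{g+1}<\delta_g/2$. Hence the components of $P_gx^g$ increase strictly, so different tuples give different firing orders. Moreover
$$x^{g+1}_j+(j+\tfrac12)\delta_g-(P_gx^g)_i=(j+\tfrac12-i)\,\delta_g+x^{g+1}_j-x^{g+1}_i$$
is nonzero and has the sign $M_{ji}$.

The middle sum in (2.3) does not change if $x^g$ is replaced by $P_gx^g$. We can therefore resolve its absolute values with these signs. Using $|j+\frac12-i|=M_{ji}(j+\frac12-i)$, we get near our point
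$$f^{g+1}=M\,(P_gx^g-x^{g+1}-\delta_g\rho).\tag{2.7}$$
By (2.4), (2.6) and (2.7) the point is a zero of $f$.

It remains to show that $\dot\xi=Df\,\xi$ is asymptotically stable modulo $\mathbf 1$. The vectors $u=\Pi\xi^1$ and $v^g=P_g\xi^g-\xi^{g+1}$, $1\le g<G$, are coordinates on $\mathbb R^n/\mathbb R\mathbf 1$. By (2.5), $\xi^G-\xi^1$ is a linear function of $v=(v^1,\dots,v^{G-1})$. Since $\dot u=\dot\xi^1=-\eta\Pi\xi^G$, we obtain
$$\dot u=-\eta u+\eta Cv,\qquad \dot v^1=-Mv^1+P_1\dot u,\qquad \dot v^g=-Mv^g+P_gMv^{g-1}\quad(g\ge2).$$
Write the last two equations as $\dot v=Av+B\dot u$. The matrices $A,B,C$ do not depend on $\eta$.

The matrix $A$ is block triangular with diagonal blocks $-M$, and $M+M^{\mathsf T}=2I$. So $A$ is Hurwitz, and there is a positive definite $Q$ with $A^{\mathsf T}Q+QA=-I$. Then
$$\frac{d}{dt}\big(|u|^2+v^{\mathsf T}Qv\big)\le-2\eta|u|^2-|v|^2+O(\eta)\big(|u||v|+|v|^2\big).$$
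The right side is negative definite for small $\eta$, and one $\eta$ works for all the finitely many tuples.

If $n>Gh$, each remaining neuron $i$ gets $f_i=x^1_1-x_i$, which only adds eigenvalues $-1$. Lemma 2.2 now proves (a).

(b) Normalize $t_0=0$ and view a pattern as the point $z=(t_1,\dots,t_{N-1},T)\in\mathbb R^N$. It solves the $N$ affine equations
$$\sum_{\sigma\text{ into }i,\ \sigma\text{ active}}\alpha_\sigma\,b_\sigma(z)=\theta_i.\tag{2.8}$$
A solution $(\xi,\tau)$ of the homogeneous system satisfies $\xi+\tau\mathbf 1=J\xi$ and $\xi_0=0$. For a stable pattern this forces $\xi=0$ and $\tau=0$. So (2.8) is nonsingular, and *a stable pattern is determined by its set of active synapses*.

Hence each open cell of the arrangement of the at most $lN^2$ hyperplanes $b_\sigma=0$ contains at most one stable pattern. There are at most $\sum_{j\le N}\binom{lN^2}{j}\le(elN)^N$ cells. ∎

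Theorem 2.1 shows that the emulation of [Maass and Natschläger, 1997] has no converse of linear size. A Hopfield net with $n'$ units and their three-piece activation function has at most $3^{n'}$ isolated fixpoints, since the fixpoints in each linear piece form a convex set. It needs $\Omega(n\log n)$ units to have as many as our network has stable patterns.

We now show that neuron 0 can neither be removed nor be replaced by a clock. A *clock* is an external neuron that fires at a prescribed time in every period of a prescribed length $T$. In a network with clocks, shifted waves are not identified. A pattern is then stable if no age is zero and the matrix $J$, taken with respect to the other neurons, has spectral radius less than 1.

**Theorem 2.3** *(a) A network without inhibitory neurons and without clocks has at most one stable firing pattern.*

*(b) Consider $n$ excitatory neurons and any number of clocks, where each neuron receives at most $k$ inhibitory synapses from the clocks. The maximal number of stable firing patterns is $(k+1)^n$.*

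**Proof:** (a) Suppose that $t$ is a stable pattern. Then every neuron has an input, so $F$ is defined everywhere. It is monotone and commutes with time shifts. It is therefore nonexpansive for the seminorm $\|x\|=\max_ix_i-\min_ix_i$ (compare [Crandall and Tartar, 1980]).

Let $s$ be a second pattern, and let $y\ne t$ lie on the segment from $t$ to $s$, close to $t$. Then $\|F^r(y)-t\|\to0$, whereas $\|F^r(y)-s\|\le\|y-s\|<\|t-s\|$ for all $r$. This is impossible.

(b) The inhibitory PSPs arrive at fixed times, so there are at most $(k+1)^n$ possible sets of active inhibitory synapses. Let $s$ and $t$ be stable patterns with the same set. Evaluate at $s$ the left side of the equations (2.8) that belong to $t$. Compared with the true potentials, this omits positive terms or adds negative ones, so the values are at most $\theta_i$.

Subtracting the equations for $t$ gives $s-t\le J(s-t)$, where $J\ge0$ is the matrix belonging to $t$. Hence $s-t\le J^r(s-t)\to0$, so $s\le t$. By symmetry $s=t$.

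For the lower bound we take $n$ independent neurons with threshold 3. After firing at time $x$, a neuron has at time $T+y$ the potential $2(y+1-x)_++Z(y)$, where the clocks supply
$$Z(y)=(y+1)_++2\sum_{r=1}^{2k}(-1)^r(y-2r+1)_+ .\tag{2.9}$$
For $y\le4k$ the function $Z$ stays in $[0,2]$, and it rises through the value 1 at $y=0,4,\dots,4k$. Each of these $k+1$ times reproduces itself, with derivative $2/3$. ∎

In all patterns of Theorem 2.1(a), neuron 0 fires with the same period and all inhibitory synapses are active. If we replace it by a clock, every pattern survives as a periodic solution. By the preceding proof, at most one of them remains stable.

## 3 Firing Patterns in the Linear Range

The preceding construction uses spikes that arrive too late to be counted. The formal construction of [Maass and Natschläger, 1997] excludes this between coding neurons and leaves all nonlinearity to auxiliary neurons. We now determine what this restriction costs.

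Declare $m$ of the $N$ neurons to be *auxiliary* and the others to be *principal*. The principal neurons are excitatory, there are no clocks, and all connections are allowed. A pattern lies in the *linear range* if every synapse between principal neurons is active. Let $\Lambda(N,m,k)$ be the maximal number of stable patterns in the linear range when at most $k$ auxiliary neurons are inhibitory.

**Theorem 3.1** *Let $2\le m<N$ and $1\le k\le m$.*

*(a) $\Lambda(N,m,k)\le2^{O(N)}\,N^{O(m)}\,(k+\sqrt m)^N$.*

*(b) If $N-m$ is even, some network with global inhibition and with one common delay for all synapses has $\lfloor m/2\rfloor^{(N-m)/2}$ stable patterns in the linear range.*

*(c) For $m\le N/\log N$ we have $\log\Lambda(N,m,k)=N\log(k+\sqrt m)+O(N)$.*

Thus the first inhibitory neuron raises the number of patterns from 1 to about $(\sqrt m)^N$. The next $\sqrt m$ inhibitory neurons together gain at most a constant factor per neuron. For $k=1$ and $m=o(N)$ there are at most $(N!)^{1/2+o(1)}$ patterns, and this is attained for $m=\lfloor N/\log N\rfloor$.

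**Proof:** (a) We use the coordinates $z\in\mathbb R^N$ from (2.8), and the standard fact that $H$ affine functions on $\mathbb R^m$ have at most $(2H+1)^m$ sign vectors.

*Fixing the order of arrival.* There are finitely many stable patterns, and (2.8) is nonsingular for each. A small change of the thresholds therefore moves each pattern by an invertible linear function of that change, without altering its active synapses or its stability. So we may assume that, in the patterns to be counted, no two PSPs reach the same neuron simultaneously.

The orders in which the auxiliary PSPs reach the principal neurons are given by the signs of $O(N^3)$ affine functions of the $m$ auxiliary firing times. At the cost of a factor $N^{O(m)}$ we fix these orders.

For a principal neuron $i$, let $b_{i,1}>\dots>b_{i,q_i}$ be the ages of its synapses from auxiliary neurons, and let $\alpha_{i,r}$ be their efficacies. We have $q_i\le lm$, and at most $lk$ of these efficacies are negative. For small $\gamma>0$, all patterns under consideration lie in the polytope $K$ defined by

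- the *order inequalities* $b_{i,r}-b_{i,r+1}\ge\gamma$, which involve only auxiliary firing times;
- the *box inequalities* $|z_j|\le1/\gamma$.

For $0\le p\le q_i$ define the affine function
$$L_{i,p}=\sum_{\sigma\text{ into }i\text{ from a principal neuron}}\alpha_\sigma b_\sigma+\sum_{r\le p}\alpha_{i,r}\,b_{i,r}-\theta_i .$$
Put $b_{i,0}=+\infty$ and $b_{i,q_i+1}=-\infty$. Call the index $p$ *valid* at $z$ if $b_{i,p}(z)\ge0\ge b_{i,p+1}(z)$.

Cut $\{0,\dots,q_i\}$ into intervals, called *arcs*, by starting a new arc at each $r$ with $\alpha_{i,r}<0$. Call the arc $\{r,\dots,r'-1\}$ valid at $z$ if $b_{i,r}(z)\ge0\ge b_{i,r'}(z)$. The following holds at every $z\in K$.

(i) Each neuron has at most one vanishing age $b_{i,r}$, hence at most two valid indices and at most two valid arcs.

(ii) If $p$ is valid and $p'$ lies in the same arc, then $L_{i,p'}(z)\le L_{i,p}(z)$. This holds because the two sums differ only in terms with positive efficacy.

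At a stable pattern in the linear range, each principal neuron has one valid index $p_i$. The functions $L_i:=L_{i,p_i}$ vanish there, and their linear parts are independent by (2.8). So the vector $p=(p_i)$ confines the pattern to an $m$-dimensional affine subspace. On this subspace the ages of all synapses have $N^{O(m)}$ sign vectors, and each of them belongs to at most one stable pattern. It therefore suffices to bound the number of vectors $p$.

*Encoding $p$.* We proceed in rounds $s=0,1,\dots$, and in each round we record some affine equations. Round $s$ starts with the affine subspace $E_s$ defined by the equations recorded so far, a set $I_s$ of principal neurons, and a point $z_s\in K\cap E_s$. For all $i\in I_s$ the index $p_i$ is valid at $z_s$ and $L_i(z_s)=0$. The linear parts of these $L_i$ are independent on $E_s$. For $s\ge1$ we will also have $\dim E_s=|I_s|$. Initially $E_0=\mathbb R^N$, the set $I_0$ contains all principal neurons, and $z_0$ is the pattern.

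We first split $I_s$ into sets $A_s$ and $B_s$. For $s=0$ let $A_0=I_0$ and $B_0=\emptyset$. For $s\ge1$ the $L_i$ with $i\in I_s$ are affine coordinates on $E_s$ with origin $z_s$. So a fixed linear function $\chi$ on $\mathbb R^N$ has an expansion
$$\chi(z)-\chi(z_s)=\sum_{i\in I_s}\mu_iL_i(z)\qquad(z\in E_s).\tag{3.1}$$
Only finitely many such coordinate systems can occur, so we can choose $\chi$ once and for all such that no $\mu_i$ is ever zero. We split $I_s$ by the sign of $\mu_i$. Let $A_s$ be a smallest of the two classes, possibly empty, and $B_s$ the other one.

Consider the points $z\in K\cap E_s$ that satisfy the following conditions:

- for $i\in A_s$, we have $L_i(z)=0$ and $p_i$ is valid;
- for $i\in B_s$, the arc of $p_i$ is valid.

They form a polytope that contains $z_s$. Let $z_{s+1}$ be one of its vertices. We can choose $\dim E_s-|A_s|$ defining inequalities that are tight at $z_{s+1}$ and that, together with the equations $L_i=0$ for $i\in A_s$, form a nonsingular system on $E_s$. We record the chosen inequalities as equations.

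Whenever a chosen inequality is a validity condition of some $i\in A_s$, we also record $L_i=0$. The other members of $A_s$ form $I_{s+1}$. All the required properties hold again, including $\dim E_{s+1}=|I_{s+1}|$.

For $s\ge1$ we have $|I_{s+1}|\le|I_s|/2$. We stop when this set is empty. At that moment $N$ independent equations have been recorded, and $\sum_s\dim E_s\le3N$.

The code of $p$ consists of the set of recorded equations and, for each round $s$, of the following data:

- which of the $\dim E_s$ equations not recorded earlier belong to this round;
- the sets $A_s$ and $I_{s+1}$, and the sign of the $\mu_i$ on $B_s$;
- for $i\in A_s$, which of the indices valid at $z_{s+1}$ is $p_i$;
- for $i\in B_s$, which of the arcs valid at $z_{s+1}$ contains $p_i$.

By (i) these data take $O(\dim E_s)$ bits in round $s$, hence $O(N)$ bits in all.

*Decoding.* The code determines all $E_s$, $A_s$ and $B_s$. It also determines the last point, which is the solution of the $N$ recorded equations. Suppose that $z_{s+1}$ is known and $s\ge1$. Then we know $p_i$ for $i\in A_s$ and the arc of $p_i$ for $i\in B_s$. So we know the set
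$$\{z\in E_s:\ L_i(z)=0\ \ (i\in A_s),\quad L_{i,p'}(z)\le0\ \ (i\in B_s,\ p'\text{ in the arc of }p_i)\}.$$
By (ii) it contains $z_s$. On this set the right side of (3.1) is $\sum_{i\in B_s}\mu_iL_i(z)$, where all $L_i(z)\le0$ and all $\mu_i$ have the same known sign. Thus $z_s$ is the unique maximizer, or the unique minimizer, of $\chi$ on this set. Going backwards we recover $z_1$, and the data of round 0 then give $p$.

*Counting the codes.* Since the recorded equations are independent, at most $m$ of them come from order inequalities. This gives $N^{O(m)}$ choices. The box inequalities give at most $2^{2N}$ choices.

By (i), and because it then leaves $I_s$, a principal neuron contributes at most once. It contributes either

- *one* equation $b_{i,r}=0$ with $\alpha_{i,r}<0$, for which there are at most $lk$ choices, or
- *two* equations $b_{i,r}=0$ and $L_{i,p_i}=0$ with $p_i\in\{r-1,r\}$, for which there are at most $2lm$ choices.

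As there are only $N$ equations, the principal neurons give at most $3^N\max(lk,\sqrt{2lm})^N$ choices. This proves (a).

(b) We apply Lemma 2.2 with $n=N-1$ and all $c_{ij}=R$, where $R>nm$. All delays are then equal. The auxiliary neurons are neuron 0 and excitatory neurons $r_0,\dots,r_{m-2}$. The principal neurons are grouped into pairs $(u,v)$, and we use the same letters for their firing times.

In our zeros $r_s$ fires at time $R+s$, and the principal neurons fire in $(0,m)$. Then $R/n\le\bar x\le R+m-R/n$, so $|x_i-\bar x|<R$. Only synapses from some $r_s$ with $s\ge1$ to a principal neuron can be inactive.

Let $\delta>0$ be small. We set all $a_{ij}=1$, except for $a_{r_sr_0}=2$ ($s\ge1$) and the following values.

| | from $r_0$ | from $r_s$, $s$ odd | from $r_s$, $s>0$ even | from the partner |
|---|---|---|---|---|
| to $u$ | $m-1+\delta$ | $2\delta$ | $0$ | $2$ |
| to $v$ | $m-1+2\delta$ | $0$ | $2\delta$ | $0$ |

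For suitable $\omega_i$ we have, near such points, $f_{r_0}=0$ and $f_{r_s}=s+x_{r_0}-x_{r_s}$. With $x_{r_s}=R+s$ we get
$$f_u=v-u-\delta\varphi(u),\qquad f_v=v-u-\delta\big(\psi(v)-\tfrac12\big),$$
where
$$\varphi(y)=y+2\sum_{s\text{ odd}}(y-s)_+,\qquad \psi(y)=2y+2\sum_{s>0\text{ even}}(y-s)_+ .$$
The zeros are given by $v=u+\delta\varphi(u)$ and $\psi(v)-\varphi(u)=\frac12$. For each even $s\in[0,m-2]$ we have $\psi(y)-\varphi(y)=y-s$ on $[s,s+1]$. So for small $\delta$ there is a zero with $u$ and $v$ close to $s+\frac12$. Each pair can choose among these $\lfloor m/2\rfloor$ zeros independently.

Since $f_{r_0}=0$, the action of $Df$ on $\mathbb R^n/\mathbb R\mathbf 1$ is obtained by deleting the row and column of $r_0$. The resulting matrix is block triangular. Its diagonal blocks are $-1$ for each $r_s$ with $s\ge1$, and
$$\begin{pmatrix}-1-\delta\varphi'&1\\-1&1-\delta\psi'\end{pmatrix}$$
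for each pair, where $\psi'=\varphi'+1$ and $\varphi'>0$. The trace $-\delta(\varphi'+\psi')$ is negative and the determinant $\delta+\delta^2\varphi'\psi'$ is positive. So $Df$ is Hurwitz, and Lemma 2.2 applies.

(c) For $m\le N/\log N$ we have $N^m\le2^N$, so the upper bound follows from (a).

Part (b) gives $\Lambda\ge2^{-O(N)}m^{N/2}$. If $N-m$ is odd, we let the spare principal neuron have a single input from $r_0$ and no outputs.

For a second lower bound let $k'=\min(k,\lfloor(m-1)/2\rfloor)$, so that $k'+1\ge k/2$. Let one excitatory auxiliary neuron drive itself and all other auxiliary neurons, which then act as clocks. We use $2k'+1$ of them, $k'$ inhibitory, to supply the input (2.9), with $k'$ in place of $k$, to every principal neuron. This gives $(k'+1)^{N-m}\ge2^{-O(N)}k^N$ stable patterns in the linear range.

The larger of the two bounds proves (c). ∎

## 4 Conclusions

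In the noise-free model with linear PSPs, one inhibitory neuron that treats all other neurons alike suffices to stabilize $(1-o(1))\log n$ bits per spike. No other use of inhibition does better to first order. It is essential that this neuron listens to the network, since one clock-driven inhibitory input per neuron yields at most one bit per spike. It is also essential that coding neurons may fire before all their mutual inputs have arrived. In the linear range, with one inhibitory neuron and $o(n)$ auxiliary neurons, at most half of the bits remain, and half can be attained.

These results count attractors. They do not say that so many patterns can be prescribed or learned. The networks from Lemma 2.2 have dominant self-synapses and weak coupling, so they converge slowly. The network of Theorem 2.1 needs unequal delays, and it resolves time differences of order $(4h)^{-G}$ relative to the length of a wave. This is polynomially small in $n$ only for fixed $G$, which gives the exponent $1-2/G$. We make no claim about noise, silent neurons or compartmental models.

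Two questions remain open. We do not know whether the term $n\log\log n$ in the lower bound can be removed. For global inhibition with one common delay, our results place the exponent of $n!$ between $1/2$ and $1$.
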